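# Sparse Recovery from Aggregated Gaussian Data: A Sharp Limit for All Covariate-Based Groupings and All Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $s$-sparse linear model with Gaussian noise on a standard Gaussian population in $\mathbb R^d$. The individuals are split into $k$ groups of average size $n$, without looking at their targets. For $s\log d\ll k\ll d$, we find the sharp signal strength at which parameters with non-zero entries of equal magnitude can be estimated consistently. Under the best grouping, each group is worth $t$ individuals, where $t\ge1$ solves $t-1-\log t=2n\log k/d$. If the groups are independent samples from strata, then $t=1+2n\log k/d$. Group means attain these thresholds. The lower bounds hold even if everything is published except the matching of covariates to targets inside each group, so histograms and higher order moments cannot lower them. In the same regime, $t$ determines the worst-case squared error over all $s$-sparse parameters up to a factor of four.

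## 1. General Remarks on the Results

[Bhowmik et al. 2016] showed that a sparse parameter in $\mathbb R^d$ can be recovered from the sample means of $k\ll d$ groups. They assume that the matrix $\mathbf M$ of true group means is a restricted isometry, and that covariates and noise are sub-Gaussian with parameters $\sigma^2$ and $\rho^2$. The proof of their Theorem 3.2 then gives a squared error of order $\rho^2k\log k/n$, once the group size $n$ exceeds a multiple of $kd\sigma^2\log(kd)$. They also treat histograms of the targets, and their supplement asks whether higher order moments would help. It shows that second moments can be uninformative for specially chosen covariances, and leaves higher orders open.

One could hope to improve such guarantees with a better estimator, richer summaries, or better groups. We bound what all three can achieve together. With $N=nk$ individuals, the problem is

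$$\begin{aligned}&\text{Estimate:}&&\boldsymbol\beta_0\in\mathbb R^d\text{ with at most }s\text{ non-zero entries}\\&\text{Given:}&&\text{summaries of the groups }G_j=\{i:W_i=j\},\quad j=1,\dots,k\\&\text{where:}&&y_i=\mathbf x_i^\top\boldsymbol\beta_0+\epsilon_i,\quad \epsilon_i\text{ i.i.d. }\mathcal N(0,\rho^2),\quad\rho>0\end{aligned}\tag{1}$$

Let $\mathbf X$ be the matrix with rows $\mathbf x_i$, let $W\in[k]^N$ be the vector of labels, and let $\omega$ be a public random seed. A *design* is a law for $(\omega,\mathbf X,W)$, which must be independent of the noise and must not depend on $\boldsymbol\beta_0$. We distinguish three cases:

1. *Gaussian groups.* Group $j$ consists of $n$ independent draws from $\mathcal N(\boldsymbol\mu_j,\sigma^2I)$. The matrix $\mathbf M$ with rows $\boldsymbol\mu_j$ has columns of squared norm at most 2, as every restricted isometry does.
2. *Stratified designs.* Group $j$ consists of $n$ independent draws from $P_j$. The laws $P_j$ may depend on $\omega$, and are arbitrary subject to $\frac1k\sum_jP_j=\mathcal N(0,I)$. This is the sampling model of Bhowmik et al. when the groups partition one Gaussian population.
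3. *Free designs.* The $\mathbf x_i$ are i.i.d. $\mathcal N(0,I)$ and independent of $\omega$, and $W$ is any function of $(\mathbf X,\omega)$. Group sizes may differ. Every clustering algorithm is allowed.

The *mean release* consists of the size of each group and its sample means of $\mathbf x$ and $y$. The *full release* consists of $\omega$, $\mathbf X$, $W$ and the sorted list of targets in each group. It determines all group-wise moments of the covariates, all group-wise moments of the targets, and all histograms. Estimators may be randomised, and may know the design, $s$ and $\rho$.

Our first result holds for every $n$ and $k$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge Cs$. Put $N_*=n+k\sigma^2$ in case 1, and $N_*=k+N\log k/d$ in cases 2 and 3. For every design and every estimator based on the full release, some $s$-sparse $\boldsymbol\beta_0$ satisfies*

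$$P\left(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2>\frac{c\,\rho^2s\log(d/s)}{N_*}\right)\ge\frac12 .$$

In cases 2 and 3 we can find the exact constant in the regime

$$d\to\infty,\qquad s\log d=o(k),\qquad k=o(d),\qquad n\ge1\text{ arbitrary}.\tag{2}$$

Let $J(\tau)=\tau-1-\log\tau$, and let $\psi:[0,\infty)\to[1,\infty)$ be its inverse. Define

$$\alpha=\frac{2n\log k}{d},\qquad t=\begin{cases}1+\alpha&\text{in case 2,}\\ \psi(\alpha)&\text{in case 3,}\end{cases}\qquad \xi^2=\frac{2\rho^2s\log(d/s)}{kt}.\tag{3}$$

Let $\mathcal F(b)$ be the set of vectors with exactly $s$ non-zero entries, each equal to $\pm b/\sqrt s$. An estimator, which may know $b$, is *consistent on $\mathcal F(b)$* if $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|/b\to0$ in probability, uniformly over $\boldsymbol\beta_0\in\mathcal F(b)$.

**Theorem 1.2.** *Assume (2), fix $\varepsilon\in(0,1)$, and restrict to the designs of case 2 or to those of case 3.*

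*(a) If $b^2\le(1-\varepsilon)\xi^2$, then no design admits an estimator that is consistent on $\mathcal F(b)$, even from the full release.*

*(b) If $b^2\ge(1+\varepsilon)\xi^2$, then some design admits such an estimator from the mean release.*

**Theorem 1.3.** *Make the same assumptions, and take suprema over all $s$-sparse $\boldsymbol\beta_0$.*

*(a) For every design and every estimator based on the full release,*
$$\liminf\ \sup P\big(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2>(1-\varepsilon)\xi^2/4\big)\ge\varepsilon .$$

*(b) For some design and some estimator based on the mean release,*
$$\sup P\big(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2>(1+\varepsilon)\xi^2\big)\to0 .$$

The quantity $\xi^2$ is the minimax squared error for $kt$ unaggregated observations [Su & Candès 2016]. In this sense a group is worth $t$ individuals. While $n=o(d/\log k)$ it is worth only one, whatever is published about it. A nearly linear dependence of the group size on $d$ is therefore necessary before large groups bring any gain. When $\alpha\to\infty$, the groups retain a fraction $2\log k/d$ of the sample.

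Between these extremes, inspecting the whole sample beats every stratification. The gain is the factor $\psi(\alpha)/(1+\alpha)$, whose maximum is $e/(e-1)$, attained at $\alpha=e-2$.

Earlier work considers either the choice of groups or the richer summaries. For means, the role of between-group variation goes back to [Prais & Aitchison 1954]. [Wang et al. 2023] run least squares on covariate-dependent averages, with at least $d$ groups. [Javanmard et al. 2024; Agarwal et al. 2024] reduce the choice of groups, for particular estimators, to clustering and conditioning objectives.

For a single group, the full release is the broken sample problem [Bai & Hsing 2005]. The closest result there is that of [Gong et al. 2026], who locate the detection threshold for shuffled sparse regression, under restrictions on the dimension, at a signal-to-noise ratio of order $s\log(d/s)$. We know of no earlier lower bound for the full release under covariate-dependent grouping, and of no earlier derivation of the thresholds (3).

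The difficulty is that a grouping can make the covariates inside a group far from Gaussian, and can thereby move information into moments of any order. What limits it is entropy. The labels carry at most $N\log k$ nats about $\mathbf X$, of which only a fraction $1/d$ concerns a typical direction $\boldsymbol\beta_0$. Proposition 3.1 bounds the information that these nats can buy, for all moments at once. The matching free design comes from a second moment argument, which shows that pure Gaussian noise contains clusters as strong as the entropy permits.

All our results need the Gaussian assumptions above, noisy targets, and groups chosen without the targets. They do not concern the noiseless Theorem 3.1 of Bhowmik et al. The optimal stratification and the estimators run in polynomial time, whereas our optimal free design uses exhaustive search.

## 2. Proofs of Main Results

We write $\gamma$ for the standard Gaussian measure in any dimension, $D$ for relative entropy, and $\operatorname{sv}_l$ for the $l$-th largest singular value. "With high probability" means with probability tending to one. We use the following known facts.

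* **(F1)** The Donsker–Varadhan inequality: $E_\nu f\le D(\nu\|\gamma)+\log E_\gamma e^f$.
* **(F2)** The entropic Brascamp–Lieb inequality [Carlen & Cordero-Erausquin 2009; Lehec 2013]. Let $A_l$ be linear maps and $c_l>0$, with $A_lA_l^\top=I$ and $\sum_lc_lA_l^\top A_l=I$. Then $\sum_lc_lD(A_l\nu\|\gamma)\le D(\nu\|\gamma)$, where $A_l\nu$ is the image of $\nu$.
* **(F3)** Gaussian concentration [Maurey 1991]: $\gamma(\mathcal A)\,\gamma\{\operatorname{dist}(\cdot,\mathcal A)\ge x\}\le e^{-x^2/4}$.
* **(F4)** If $k=o(m)$, all singular values of a standard Gaussian $k\times m$ matrix are $(1+o_P(1))\sqrt m$.
* **(F5)** [Su & Candès 2016, Theorem 1.2]. Let $\mathbf v=\mathbf G\boldsymbol\beta_0+\rho'\mathbf z$, where $\mathbf G\in\mathbb R^{m\times d}$ and $\mathbf z$ are independent and standard Gaussian. Suppose $s/d\to0$ and $s\log d=o(m)$, and fix $\delta\in(0,1)$. Then a suitably tuned SLOPE estimator has squared error at most $(1+3\delta)\,2\rho'^2s\log(d/s)/m$ with high probability, uniformly over $s$-sparse $\boldsymbol\beta_0$.

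We also need a bound for a single group. For $\mathbf u\in\mathbb R^m$ and $0<r<1$, define

$$Q_{\mathbf u,r}=\frac1{m!}\sum_\pi\mathcal N\big(r\,\pi\mathbf u,(1-r^2)I\big),\qquad K_r(\mathbf u)=D(Q_{\mathbf u,r}\|\gamma),\qquad \bar u=\frac1{\sqrt m}\sum_iu_i,$$

where $\pi$ runs over permutations of the coordinates. Proposition 3.1, whose proof is independent of this section, gives

$$\log E_\gamma e^{qK_r/r^2}\le\frac{\pi^2}{6}\,\frac q{1-q}\qquad\text{for }r^2\le q<1.\tag{4}$$

It also gives a function $R_r\ge0$, independent of $\bar u$ under $\gamma$, such that for each fixed $\lambda\in(0,1)$,

$$\frac{K_r(\mathbf u)}{r^2}=\frac{\bar u^2}2+R_r(\mathbf u),\qquad \eta(r,\lambda):=\sup_m\log E_\gamma e^{\lambda R_r}\to0\quad\text{as }r\to0.\tag{5}$$

For the lower bounds we take $\boldsymbol\beta_0=b\boldsymbol\theta$, with $\boldsymbol\theta$ uniform on $\mathcal F(1)$. Let $\mathcal I(b)$ be the mutual information between $\boldsymbol\theta$ and the full release.

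**Lemma 2.1.** *Let $H=E\,D(\operatorname{law}(\mathbf X\mid\omega,W)\,\|\,\gamma)$.*

*(a) Every design satisfies $\mathcal I(b)\le(b^2/\rho^2)(4k+2H/d)$.*

*(b) In cases 2 and 3 we have $H\le N\log k$. If moreover $b/\rho\to0$, then $\mathcal I(b)\le(1+o(1))\,kt\,b^2/(2\rho^2)$.*

*Proof.* Put $r^2=b^2/(b^2+\rho^2)$ and $\mathbf u=\mathbf X\boldsymbol\theta$. Let $\mathbf u_j$ be the restriction of $\mathbf u$ to $G_j$. Empty groups are omitted from sums.

Divide the targets by $\sqrt{b^2+\rho^2}$ and shuffle them uniformly inside each group, obtaining $\tilde{\mathbf y}$. Given $(\boldsymbol\theta,\omega,\mathbf X,W)$, this vector has law $\bigotimes_jQ_{\mathbf u_j,r}$. The full release is a function of $(\omega,\mathbf X,W,\tilde{\mathbf y})$, and $\boldsymbol\theta$ is independent of $(\omega,\mathbf X,W)$. Using $\gamma$ as the reference law for $\tilde{\mathbf y}$, we get

$$\mathcal I(b)\le I(\boldsymbol\theta;\tilde{\mathbf y}\mid\omega,\mathbf X,W)\le E\sum_jK_r(\mathbf u_j).\tag{6}$$

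Let $\nu$ be the law of $\mathbf u$ given $(\boldsymbol\theta,\omega,W)$. Since $E\boldsymbol\theta\boldsymbol\theta^\top=I/d$, the maps $\mathbf X\mapsto\mathbf X\boldsymbol\theta$ with weights $d/|\mathcal F(1)|$ satisfy the hypotheses of (F2). Applying it conditionally on $(\omega,W)$ gives

$$E\,D(\nu\|\gamma)\le H/d.\tag{7}$$

For (a), apply (F1) to $\nu$ with $f=q\sum_jK_r(\mathbf u_j)/r^2$ and $q=(1+r^2)/2$. The blocks $\mathbf u_j$ are independent under $\gamma$, so (4), (6) and (7) give

$$\mathcal I(b)\le\frac{r^2}q\left(\frac Hd+\frac{\pi^2}6\frac{kq}{1-q}\right)\le\frac{2r^2H}d+\frac{\pi^2}3\frac{kr^2}{1-r^2}.$$

This proves (a), because $r^2\le r^2/(1-r^2)=b^2/\rho^2$.

For (b), in case 2 we have $P_j\le k\gamma$, and hence $D(P_j\|\gamma)\le\log k$. In case 3 we have $H=I(\mathbf X;W\mid\omega)$. Either way $H\le N\log k$, that is, $H/d\le k\alpha/2$. Fix $\lambda\in(0,1)$ and write $\eta=\eta(r,\lambda)$.

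In case 3, apply (F1) with $f=\lambda\sum_jK_r(\mathbf u_j)/r^2$. By (5) and the identity $E_\gamma e^{\lambda\bar u^2/2}=(1-\lambda)^{-1/2}$,

$$\mathcal I(b)\le\frac{r^2k}2\cdot\frac{\alpha-\log(1-\lambda)+2\eta}\lambda.$$

By passing to subsequences we may assume $\alpha\to\alpha_\infty\in[0,\infty]$. If $0<\alpha_\infty<\infty$, the choice $\lambda=1-1/\psi(\alpha_\infty)$ makes the last fraction tend to $\psi(\alpha_\infty)$. If $\alpha_\infty=0$, take $\lambda$ arbitrarily close to 0. If $\alpha_\infty=\infty$, take $\lambda$ arbitrarily close to 1 and use $\psi(\alpha)\sim\alpha$.

In case 2, put $m_j=E_\nu\bar u_j$ and apply (F1) with $f=\sum_j\big(m_j\bar u_j-m_j^2/2+\lambda R_r(\mathbf u_j)\big)$. This gives

$$\sum_j\big(m_j^2/2+\lambda E_\nu R_r(\mathbf u_j)\big)\le D(\nu\|\gamma)+k\eta.$$

The draws inside a group are i.i.d., so $\sum_j\operatorname{Var}_\nu(\bar u_j)\le\sum_jE_{P_j}(\mathbf x^\top\boldsymbol\theta)^2=k$. Combining these bounds with (5)–(7),

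$$\mathcal I(b)\le\frac{r^2k}2\left(1+\frac{\alpha+2\eta}\lambda\right).$$

Now take $\lambda$ arbitrarily close to 1. □

A form of Fano's inequality turns this into a bound on the error.

**Lemma 2.2.** *Let $0<\kappa<1$, $0<\zeta<a=\sqrt{1-\kappa}$ and $s\le\zeta^2d$. Suppose that $p=2^s\big(s/(\zeta^2d)\big)^{(a-\zeta)^2s}<1$. Then every estimator based on the full release satisfies*

$$P\big(\|\hat{\boldsymbol\beta}-b\boldsymbol\theta\|^2\le\kappa b^2\big)\le\frac{\mathcal I(b)+\log2}{\log(1/p)}.$$

*Proof.* Fix $\mathbf c\in\mathbb R^d$. If $\|\mathbf c-\boldsymbol\theta\|^2\le\kappa$, then $\mathbf c\ne0$ and $\mathbf c^\top\boldsymbol\theta\ge(\|\mathbf c\|^2+a^2)/2\ge a\|\mathbf c\|$. Let $T=\{i:|c_i|>\zeta\|\mathbf c\|/\sqrt s\}$, so that $|T|\le s/\zeta^2$. If $S$ is the support of $\boldsymbol\theta$, then

$$\mathbf c^\top\boldsymbol\theta/\|\mathbf c\|\le\zeta+\sqrt{|S\cap T|/s}.$$

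Hence $|S\cap T|\ge l:=\lceil(a-\zeta)^2s\rceil$. This has probability at most $\binom sl(|T|/d)^l\le p$.

The event in the lemma would therefore have probability at most $p$ if $\hat{\boldsymbol\beta}$ and $\boldsymbol\theta$ were independent. If its actual probability is $p_1$, data processing gives $\mathcal I(b)\ge p_1\log(1/p)-\log2$. □

We turn to the constructions, and assume (2) in the next three lemmas. For $w\in[k]^N$, let $\mathbf Z_w$ be the $k\times d$ matrix with rows $n_j^{-1/2}\sum_{i:w_i=j}\mathbf x_i$, where $n_j$ is the size of group $j$. Empty groups give zero rows. The mean release determines $\mathbf Z=\mathbf Z_W$ and the corresponding normalised sums of targets,

$$\mathbf y^*=\mathbf Z\boldsymbol\beta_0+\boldsymbol\epsilon^*.$$

Given $(\mathbf X,W)$, the entries of $\boldsymbol\epsilon^*$ on non-empty groups are i.i.d. $\mathcal N(0,\rho^2)$.

Fix $\delta\in(0,1/2)$ and put $k'=k-\lfloor\delta k\rfloor$. Call a sequence of designs *$(t,\delta)$-good* if the law of $\mathbf Z$ is invariant under right multiplication by orthogonal matrices, and $\operatorname{sv}_{k'}(\mathbf Z)^2\ge(1-\delta)td$ with high probability.

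**Lemma 2.3.** *From the mean release of a $(t,\delta)$-good design one can simulate the data $(\mathbf G,\mathbf v)$ of (F5), with $m=k'$ and $\rho'^2=\rho^2/((1-2\delta)t)$. The error in total variation is $o(1)$, uniformly in $\boldsymbol\beta_0$.*

*Proof.* Let the diagonal matrix $\Lambda$ hold the top $k'$ eigenvalues of $\mathbf Z\mathbf Z^\top$, and let $U$ hold corresponding orthonormal eigenvectors. When $\Lambda$ is invertible, $V=\Lambda^{-1/2}U^\top\mathbf Z$ has orthonormal rows. By invariance, $V$ is uniformly distributed given $\mathbf Z\mathbf Z^\top$.

Draw an independent standard Gaussian $k'\times d$ matrix $\mathbf G_0$, and let $\Sigma=\mathbf G_0\mathbf G_0^\top$. By the polar decomposition, the product of $\Sigma^{1/2}$ with an independent uniform $V$ is standard Gaussian. Put $\mathbf G=\Sigma^{1/2}V$. Then

$$\Sigma^{1/2}\Lambda^{-1/2}U^\top\mathbf y^*=\mathbf G\boldsymbol\beta_0+\mathbf e,$$

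where $\mathbf e$ is conditionally centred Gaussian with covariance $\rho^2\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2}$.

By (F4) and goodness, $\Lambda$ is invertible and this covariance is at most $\rho'^2I$ with high probability. That event depends only on $(\mathbf Z\mathbf Z^\top,\Sigma)$. On it, add Gaussian noise to raise the covariance to exactly $\rho'^2I$, and call the result $\mathbf v$. □

To check goodness we use the following consequence of Weyl's inequality:

$$\operatorname{sv}_{k'}(A)\ge\operatorname{sv}_{k-1}(A')-\|A-A'\|_F/\sqrt{\lfloor\delta k\rfloor}.\tag{8}$$

Call $w$ *balanced* if $|n_j-n|\le n^{2/3}$ for all $j$. A uniform $w$ fails to be balanced with probability at most $2k\exp(-n^{1/3}/3)$. This tends to zero when $\alpha$ is bounded away from zero, since $n$ is then at least of order $k/\log k$.

**Lemma 2.4.** *There is a $(1+\alpha,\delta)$-good stratified design. If $\alpha\to\infty$, there is also a $(1+\alpha,\delta)$-good free design.*

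*Proof.* Let the seed be a uniform orthogonal matrix $O$. Let cell $j$ be the set of $\mathbf x$ for which the largest of the first $k$ coordinates of $O\mathbf x$ is the $j$-th. In the stratified design, $P_j$ is $\gamma$ conditioned on cell $j$. In the free design, $W_i$ is the cell containing $\mathbf x_i$.

In both designs $\mathbf Z=[\mathbf Z_1,\mathbf Z_2]\,O$, where $\mathbf Z_1$ is $k\times k$ and $[\mathbf Z_1,\mathbf Z_2]$ is independent of $O$. This gives invariance. In both, $W$ is balanced with high probability, and we condition on a balanced $W$. Then $\mathbf Z_2$ is standard Gaussian, so $\operatorname{sv}_k(\mathbf Z_2)^2=(1+o_P(1))d$.

Let $g_k\sim\sqrt{2\log k}$ be the expected maximum of $k$ independent standard Gaussians. Their sum is independent of the position of the maximum. By symmetry,

$$E\mathbf Z_1=\frac{k\,g_k}{k-1}\operatorname{diag}(\sqrt{n_j})\Big(I-\frac{\mathbf 1\mathbf 1^\top}k\Big),\qquad E\|\mathbf Z_1-E\mathbf Z_1\|_F^2\le k^2.$$

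The second bound holds because the first $k$ coordinates have expected squared norm $k$ in each cell. Thus $\operatorname{sv}_{k-1}(E\mathbf Z_1)\ge(1-o(1))\sqrt{\alpha d}$. Since $k=o(d)$, inequality (8) gives $\operatorname{sv}_{k'}(\mathbf Z_1)\ge(1-o(1))\sqrt{\alpha d}-o_P(\sqrt d)$. Finally,

$$\operatorname{sv}_{k'}(\mathbf Z)^2\ge\operatorname{sv}_{k'}(\mathbf Z_1)^2+\operatorname{sv}_k(\mathbf Z_2)^2\ge(1-o_P(1))(1+\alpha)d.\qquad\square$$

The next lemma closes the gap between $1+\alpha$ and $\psi(\alpha)$. We compare pure noise with a planted Gaussian mixture, as in [Banks et al. 2018], and truncate the likelihood ratio on every subset of the individuals. Boosting a weak second moment bound by concentration is an idea of [Frieze 1990].

**Lemma 2.5.** *Let $W$ maximise $\operatorname{sv}_{k'}(\mathbf Z_w)$ over $w\in[k]^N$, with ties broken lexicographically. This free design is $(\psi(\alpha),\delta)$-good.*

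*Proof.* The rule depends only on $\mathbf X\mathbf X^\top$, which gives invariance. Put $t=\psi(\alpha)$. We must show that, with high probability, some $w$ has $\operatorname{sv}_{k'}(\mathbf Z_w)^2\ge(1-\delta)td$.

We may assume that $\alpha$ converges in $[0,\infty]$. If the limit is 0, then $t\to1$, and any fixed partition into $k$ non-empty groups works by (F4). If it is $\infty$, then $t\sim1+\alpha$, and we apply Lemma 2.4 with $\delta/2$. Assume from now on that the limit is positive and finite. Then $t$ is bounded and

$$N=\frac{\alpha kd}{2\log k}=o(kd).\tag{9}$$

Let $\mathcal A$ be the set of $\mathbf X$ for which some $w$ has $\operatorname{sv}_k(\mathbf Z_w)^2\ge(1-\delta/2)td$. We first show that $\gamma(\mathcal A)\ge e^{-o(kd)}$.

*The planted model.* Put $v=(t-1)/(n+n^{2/3})$. Draw $w$ uniformly, and draw a $k\times d$ matrix $\mu$ with i.i.d. $\mathcal N(0,v)$ entries and rows $\mu_j$. Then draw $\mathbf x_i\sim\mathcal N(\mu_{w_i},I)$ independently. For $B\subseteq[N]$, define

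$$\ell^B_{w,\mu}(\mathbf X)=\prod_{i\in B}\exp\big(\mu_{w_i}^\top\mathbf x_i-\|\mu_{w_i}\|^2/2\big),\qquad L^B_w=E_\mu\,\ell^B_{w,\mu}.$$

Fix $\zeta\in(0,1)$ and consider three events:

* $\mathcal E_1$: $w$ is balanced and $\|\mu\|_{op}^2\le4vd$.
* $\mathcal E_2$: $\operatorname{sv}_k(\mathbf Z_w)^2\ge(1-\delta/2)td$.
* $\mathcal E_3$: $L^B_w(\mathbf X)\le k^{|B|}e^{\zeta kd}$ for every $B\subseteq[N]$.

All three hold with high probability in the planted model. For $\mathcal E_1$ this follows from (F4) and the remark on balance. Given a balanced $w$, the rows of $\mathbf Z_w$ are independent $\mathcal N(0,(1+vn_j)I)$ with $1+vn_j=t-o(1)$. So (F4) also gives $\mathcal E_2$.

For $\mathcal E_3$, fix a balanced $w$ and a set $B$. Let $b_j$ be the number of $i\in B$ with $w_i=j$, and let $\tau_j=1+vb_j\in[1,t]$. The normalised sum of these $b_j$ vectors has law $\mathcal N(0,\tau_jI)$, and the orthogonal contrasts are standard Gaussian. Therefore

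$$\log L^B_w\overset{d}{=}\frac12\sum_j\big((\tau_j-1)\chi_j-d\log\tau_j\big),$$

where the $\chi_j$ are independent chi-squared variables with $d$ degrees of freedom. The function $J$ is convex, with $J(1)=0$ and $J(t)=\alpha$, so $J(\tau_j)\le\alpha b_j/n$. The mean of $\log L_w^B$ is thus

$$\frac d2\sum_jJ(\tau_j)\le\frac{d\alpha|B|}{2n}=|B|\log k.$$

By Bernstein's inequality, the mean is exceeded by $\zeta kd$ with probability at most $e^{-c'kd}$, where $c'>0$ depends only on $\zeta$ and the bound on $t$. By (9), we can take a union bound over the $2^N$ sets $B$.

*The second moment.* Let

$$Y(\mathbf X)=E_{w,\mu}\big[\ell^{[N]}_{w,\mu}(\mathbf X)\,\mathbf 1_{\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3}\big].$$

We have just shown that $E_\gamma Y\to1$. Also, $Y$ vanishes outside $\mathcal A$.

Expand $Y^2$ using independent copies $(w,\mu)$ and $(w',\mu')$. Let $C_{jl}=\{i:w_i=j,\ w'_i=l\}$, and call this set *large* if $|C_{jl}|\ge\zeta^2n$. Let $B=B(w,w')$ be the union of the large sets. Let $\Gamma$ be the $k\times k$ matrix with entry $0$ if $C_{jl}$ is large and $|C_{jl}|$ otherwise.

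We have $\|\Gamma\|_F^2\le\zeta^2nN$, so the nuclear norm of $\Gamma$ is at most $\sqrt k\|\Gamma\|_F\le\zeta nk$. When both copies satisfy $\mathcal E_1$, it follows that

$$E_\gamma\big[\ell^{B^c}_{w,\mu}\,\ell^{B^c}_{w',\mu'}\big]=\exp\langle\Gamma,\mu\mu'^\top\rangle\le\exp(\zeta nk\cdot4vd)\le e^{4(t-1)\zeta kd}.$$

The rows in $B$ are independent of those in $B^c$ under $\gamma$. Of the remaining restrictions we keep only the balance of $w$ and the bound on $L^B_{w'}$, which involves only rows in $B$. Averaging the factor for these rows over $\mu$ and $\mu'$ gives

$$E_\gamma\big[L^B_wL^B_{w'}\mathbf 1\{L^B_{w'}\le k^{|B|}e^{\zeta kd}\}\big]\le k^{|B|}e^{\zeta kd},$$

because $E_\gamma L_w^B=1$. Consequently,

$$E_\gamma Y^2\le e^{4t\zeta kd}\max_{w\text{ balanced}}E_{w'}\,k^{|B(w,w')|}.$$

Fix a balanced $w$. Each of its groups contains at most $h=\lceil2/\zeta^2\rceil$ large sets. To specify $B$ together with the restriction of $w'$ to $B$, list $h$ labels for each group. Then give each individual either a position in its group's list or the mark "outside $B$". There are at most $k^{hk}(h+1)^N=e^{o(kd)}$ possibilities, by (9). Each has probability at most $k^{-|B|}$ under the uniform $w'$. Hence $E_{w'}k^{|B|}\le e^{o(kd)}$.

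By Cauchy–Schwarz, $\gamma(\mathcal A)\ge(E_\gamma Y)^2/E_\gamma Y^2\ge e^{-4t\zeta kd-o(kd)}$. The set $\mathcal A$ does not depend on $\zeta$, so $\gamma(\mathcal A)\ge e^{-o(kd)}$.

*Concentration.* By (F3), a standard Gaussian $\mathbf X$ is within Frobenius distance $o_P(\sqrt{kd})$ of some $\mathbf X'\in\mathcal A$. Take a labelling $w$ that witnesses $\mathbf X'\in\mathcal A$. The map $\mathbf X\mapsto\mathbf Z_w$ is a contraction in Frobenius norm, so (8) gives

$$\operatorname{sv}_{k'}(\mathbf Z_w)\ge\sqrt{(1-\delta/2)td}-o_P(\sqrt d).$$

This exceeds $\sqrt{(1-\delta)td}$ with high probability. □

The three theorems follow from these lemmas.

### 2.1. Proof of Theorem 1.1

*Proof.* In cases 2 and 3, Lemma 2.1 gives $\mathcal I(b)\le4N_*b^2/\rho^2$. In case 1, replace $\mathbf X$ by $\mathbf X/\sigma$ and $\boldsymbol\beta_0$ by $\sigma\boldsymbol\beta_0$. Then $H=n\|\mathbf M\|_F^2/(2\sigma^2)\le nd/\sigma^2$, and Lemma 2.1(a) gives the same bound.

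Apply Lemma 2.2 with $\kappa=7/16$ and $\zeta=1/4$, so that $p=(256s/d)^{s/4}$. For $d\ge2^{32}s$,

$$\log(1/p)\ge\frac s8\log\frac ds\ge4\log2.$$

Take $b^2=\rho^2s\log(d/s)/(128N_*)$. Then $\mathcal I(b)\le\frac14\log(1/p)$, so the squared error exceeds $7b^2/16$ with probability at least $1/2$. This holds on average over $\mathcal F(b)$, and hence for one of its elements. □

### 2.2. Proof of Theorem 1.2

*Proof.* (a) Fix $x,\kappa\in(0,1)$ and suppose $b^2\le x\xi^2$. By (2), $b/\rho\to0$, so Lemma 2.1(b) gives $\mathcal I(b)\le(x+o(1))\,s\log(d/s)$. Since $d/s\to\infty$, the quantity $p$ of Lemma 2.2 satisfies $\log(1/p)=(1-o(1))(a-\zeta)^2s\log(d/s)$. Taking $\zeta$ arbitrarily small, we obtain

$$\limsup P\big(\|\hat{\boldsymbol\beta}-b\boldsymbol\theta\|^2\le\kappa b^2\big)\le\frac x{1-\kappa}.\tag{10}$$

For $x=1-\varepsilon$ and $\kappa=\varepsilon/2$, the right side is less than one. This excludes consistency.

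(b) Choose $\delta$ so that $(1+\varepsilon)(1-\delta)(1-2\delta)>1+\varepsilon/2$. Take the design of Lemma 2.4 or Lemma 2.5. By Lemma 2.3 we may assume that we observe $(\mathbf G,\mathbf v)$. With $\mathbf G_i$ the $i$-th column of $\mathbf G$, set

$$T_i=\frac{\mathbf G_i^\top\mathbf v}{\|\mathbf v\|},\qquad h=\sqrt{2\log(d/s)},\qquad\hat\beta_i=\frac b{\sqrt s}\operatorname{sign}(T_i)\,\mathbf 1\{|T_i|\ge h\}.$$

Off the support, $T_i$ is standard Gaussian. The expected number of false selections is therefore at most $de^{-h^2/2}/h=o(s)$.

On the support, given $\mathbf v$, the variable $T_i$ is Gaussian with variance at most 1 and mean $\beta_{0,i}\|\mathbf v\|/(b^2+\rho'^2)$. The square of this mean is

$$(1+o_P(1))\,\frac{k'}s\cdot\frac{b^2}{b^2+\rho'^2}.$$

The last fraction increases with $b$, and at $b^2=(1+\varepsilon)\xi^2$ we have $b^2/\rho'^2\to0$. By the choice of $\delta$, the squared mean is at least $(1+\varepsilon/2)h^2$ with high probability. Since $h\to\infty$, each coordinate of the support is estimated exactly with probability $1-o(1)$.

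The expected number of wrong coordinates is thus $o(s)$, uniformly over $\mathcal F(b)$. Each contributes at most $4b^2/s$ to the squared error. □

### 2.3. Proof of Theorem 1.3

*Proof.* For (a), use (10) with $x=(1-\varepsilon)/2$, $b^2=x\xi^2$ and $\kappa=1/2$.

For (b), take the design of Lemma 2.4 or Lemma 2.5, and run SLOPE on the data simulated by Lemma 2.3. By (F5), the squared error is with high probability at most

$$\frac{1+3\delta}{(1-\delta)(1-2\delta)}\,\xi^2,$$

uniformly over $s$-sparse $\boldsymbol\beta_0$. For small $\delta$ this is below $(1+\varepsilon)\xi^2$. □

## 3. Higher Order Moments

It remains to prove (4) and (5). Recall that $Q_{\mathbf u,r}$ is the law of the shuffled, normalised targets of one group, when $\mathbf u$ holds the projections of its covariates on the direction of $\boldsymbol\beta_0$. Write $\mathbf u^\circ$ for the projection of $\mathbf u$ on $\mathbf 1^\perp$.

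**Proposition 3.1.** *For every group size $m$ and every $0<r<1$, inequality (4) holds. Moreover $K_r(\mathbf u)/r^2=\bar u^2/2+R_r(\mathbf u)$, where $R_r\ge0$ depends only on $\mathbf u^\circ$. For each fixed $\lambda\in(0,1)$,*

$$\lim_{r\to0}\ \sup_m\ \log E_\gamma e^{\lambda R_r}=0.$$

The term $\bar u^2/2$ comes from the group mean, and the contribution of all higher moments lies in $R_r$. A bound on $E_\gamma R_r$ would cover only groups chosen independently of the covariates. The exponential moment also covers deliberately chosen groups. By (F1), it says that a nat spent on shaping the higher moments of a group buys at most about $r^2$ nats about the parameter. Shifting the group mean already achieves that rate.

The product formula in the proof is familiar from the broken sample problem [Bai & Hsing 2005]. The use of entropy contraction to bound the information about a correlation is in the spirit of [Hadar et al. 2019].

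*Proof.* Let $h_a$, for $a\in\mathbb Z_+^m$, be the orthonormal Hermite polynomials on $\mathbb R^m$. By Mehler's formula, $\mathcal N(r\mathbf u,(1-r^2)I)$ has density $\sum_ar^{|a|}h_a(\mathbf u)h_a(\mathbf y)$ with respect to $\gamma$. Averaging over permutations gives

$$\frac{dQ_{\mathbf u,r}}{d\gamma}(\mathbf y)=\sum_{\mathcal O}r^{\deg\mathcal O}e_{\mathcal O}(\mathbf u)\,e_{\mathcal O}(\mathbf y),\qquad e_{\mathcal O}=|\mathcal O|^{-1/2}\sum_{a\in\mathcal O}h_a,$$

where $\mathcal O$ runs over the permutation orbits of multi-indices. The $e_{\mathcal O}$ are orthonormal, and the orbits correspond to integer partitions with at most $m$ parts. Jensen's inequality gives $e^{D(Q\|\gamma)}\le\int(dQ/d\gamma)^2d\gamma$. Hence, for $0<q<1$,

$$E_\gamma e^{K_{\sqrt q}}\le E_{\mathbf u\sim\gamma}\int\Big(\frac{dQ_{\mathbf u,\sqrt q}}{d\gamma}\Big)^2d\gamma=\prod_{j=1}^m\frac1{1-q^j}.\tag{11}$$

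Since $1-q^l\ge l\,q^{l-1}(1-q)$, for $j_0\in\{1,2\}$ we have

$$\sum_{j\ge j_0}\log\frac1{1-q^j}=\sum_{l\ge1}\frac{q^{lj_0}}{l(1-q^l)}\le\frac{\pi^2}6\,\frac{q^{j_0}}{1-q}.\tag{12}$$

The Ornstein–Uhlenbeck kernel $\mathbf y\mapsto\mathcal N(c\mathbf y,(1-c^2)I)$ multiplies relative entropy with respect to $\gamma$ by at most $c^2$ [Bakry et al. 2014, Chapter 5]. For $q\ge r^2$ and $c=r/\sqrt q$, it sends $Q_{\mathbf u,\sqrt q}$ to $Q_{\mathbf u,r}$. Therefore $qK_r(\mathbf u)/r^2\le K_{\sqrt q}(\mathbf u)$ for every $\mathbf u$. Together with (11) and (12), this proves (4).

Permutations fix $\mathbf 1$ and preserve $\mathbf 1^\perp$. So $Q_{\mathbf u,r}$ is the product of $\mathcal N(r\bar u,1-r^2)$ and a law on $\mathbf 1^\perp$ that depends on $\mathbf u$ only through $\mathbf u^\circ$. Let $K_r^\circ$ be the relative entropy of that second law with respect to $\gamma$. Then

$$\frac{K_r(\mathbf u)}{r^2}=\frac{\bar u^2}2+\frac{-r^2-\log(1-r^2)}{2r^2}+A,\qquad A=\frac{K_r^\circ}{r^2}.$$

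Let $R_r$ be the sum of the last two terms. The first of them is non-negative and $O(r^2)$, so it suffices to bound $E_\gamma e^{\lambda A}$.

The second moment in (11) factors over the two components, and the direction $\mathbf 1$ contributes exactly $(1-q)^{-1}$. Thus $E_\gamma e^{K^\circ_{\sqrt q}}\le\prod_{j=2}^m(1-q^j)^{-1}$. Entropy contraction on $\mathbf 1^\perp$ and (12) now give

$$\log E_\gamma e^{qA}\le\frac{2q^2}{1-q}\qquad\text{for }r^2\le q<1.\tag{13}$$

Taking $q=r^2$ and using Jensen's inequality, we get $E_\gamma A\le2r^2/(1-r^2)$. Hence $\gamma(A>r)\le2r/(1-r^2)$. Now take $q=(1+\lambda)/2$. By Hölder's inequality,

$$E_\gamma e^{\lambda A}\le e^{\lambda r}+\big(E_\gamma e^{qA}\big)^{\lambda/q}\,\gamma(A>r)^{1-\lambda/q}.$$

By (13), the right side tends to 1 as $r\to0$, uniformly in $m$. □

The hypothesis $s\log d=o(k)$ places the threshold at small $r$, where the proposition is sharp. Some such hypothesis is needed for means to be optimal. With one group, low dimension and very little noise, higher moments estimate a parameter that a single mean cannot identify [Gong et al. 2026]. Theorem 1.1 continues to hold for small $k$, but we do not determine the sharp constant there.
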